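# The price of the starting point in the martingale minimax inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerf's inequality bounds by $\exp(-n\inf I)$ the probability that the empirical measure of a Markov chain lies in a convex set, but only after taking an infimum over the starting point. We study the best prefactor $K_n$, uniform over closed convex sets, with which it holds from a prescribed starting point. For the lazy simple random walk on $\mathbb Z^d$, we prove that $K_n=n^{d/4+o(1)}$ if $d\ge2$, whereas $K_n$ is at most a power of $\ln n$ if $d=1$. For any reversible, lazy and uniformly elliptic chain with volume growth $V$, the best prefactor in the Laplace form of the inequality is $\sup_r\sqrt{V(r)}\,e^{-r^2/n}$, up to constants in front and in the exponent. This determines $K_n$ up to a further factor of order $n$.

---

Turning the upper bound of Donsker and Varadhan [7] into an inequality valid at a finite time usually costs a prefactor. Moulos and Anantharam [12] obtain, for one observable of a finite chain, a constant depending on the kernel and the observable. Brydges, van der Hofstad and König [3] treat arbitrary measurable sets for a symmetric chain confined to a finite set, with an error growing with its cardinality. Berestycki and Cerf [2], for the random walk, and Cerf [5], in general, remove the prefactor for convex sets by taking an infimum over the starting point. In [2], a separate correction is then needed to come back to the origin.

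Analysts have studied the related problem of comparing the $L^\infty$ and $L^2$ norms of a Schrödinger semigroup. In $\mathbb R^d$, Simon [14] bounds their ratio by a multiple of $t^{d/2}$, Ouhabaz [13] by $(t\ln t)^{d/4}$ and Vogt [17] by $t^{d/4}$. Vogt notes that the exponent is sharp for $d=4$ [15], that it cannot be less than $(d-2)/4$ [6], and that its sharpness in other dimensions is unclear. Mariano and Wang [10] give polynomial bounds for survival probabilities on doubling spaces. Sturm [16] and Bauer, Hua and Keller [1] show that the $L^p$ spectra coincide under uniform subexponential growth.

We ask here for the smallest factor, valid for all convex sets at once, that one must pay to prescribe the starting point in the inequality of [5]. Our general upper bound is a discrete counterpart of the analytic bounds above, and it follows from Carne's method [4]. The main contributions are the lower bounds and the special behaviour of dimension one.

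**The model.** Let $(X_n)_{n\in\mathbb N}$ be an irreducible Markov chain on a countable set $X$, whose kernel $\pi$ is reversible with respect to a measure $m$. We suppose that it is lazy and uniformly elliptic: for some $\kappa\in(0,1)$,
$$\pi(x,x)\ge\kappa,\qquad \pi(x,y)>0\ \Rightarrow\ \pi(x,y)\ge\kappa. \tag{1}$$
We fix a starting point $o$, with $m(o)=1$. We write $|x|$ for the graph distance from $o$ to $x$, and we set $B_r=\{x:|x|\le r\}$ and $V(r)=m(B_r)$.

Let $L_n=\sum_{j<n}\delta_{X_j}$ be the local time. Let $\mathcal M(Y)$ be the set of probability measures on $Y$, with the weak topology. Let $\mathcal U$ be the set of positive functions $u$ on $X$ such that $\ln u$ is bounded. We define
$$f_u=\ln\frac{u}{\pi u},\qquad I(\mu)=\sup_{u\in\mathcal U}\mu(f_u).$$
These are the objects of [5] for any finite set $Y\supset B_n$. Indeed, under $P_o$, the measure $L_n^Y$ of [5] equals $L_n/n$. Moreover, a positive function on $Y$ extended by a large constant is superharmonic outside $Y$, so the two rate functions agree on $\mathcal M(B_{n-1})$.

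We denote by $K_n$ the smallest constant such that, for every closed convex $\mathcal C\subset\mathcal M(X)$,
$$P_o\big(L_n/n\in\mathcal C\big)\le K_n\exp\Big(-n\inf_{\mathcal C}I\Big). \tag{2}$$
The inequality also has a Laplace form. We denote by $K_n^*$ the smallest constant such that, for every such $\mathcal C$ and every continuous concave $F:\mathcal C\to\mathbb R$,
$$E_o\big(e^{nF(L_n/n)};\,L_n/n\in\mathcal C\big)\le K_n^*\exp\Big(n\sup_{\mathcal C}(F-I)\Big). \tag{3}$$

**Theorem (general graphs).** *Under (1), there is $c>0$, depending only on $\kappa$, such that for all $n\ge1$,*
$$c\,\sup_{r\in\mathbb N}\sqrt{V(r)}\,e^{-r^2/(cn)}\ \le\ K_n^*\ \le\ \frac{\sqrt2}{\kappa}\,\sup_{r\in\mathbb N}\sqrt{V(r)}\,e^{-r^2/(4n)}, \tag{4}$$
$$K_n\le K_n^*\le\big(1+n\ln(1/\kappa)\big)K_n. \tag{5}$$

No regularity of the graph is required. The scale $\sqrt n$ appears even when the chain itself is subdiffusive. Optimizing over $r$ gives the following corollary, where $\asymp$ means that the ratio stays between two positive constants.

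**Corollary.** *Assume (1). If $V(2r)/V(r)$ is bounded, then $K_n^*\asymp\sqrt{V(\sqrt n)}$. If $\ln V(r)\asymp r^\alpha$ with $0<\alpha\le1$, then $\ln K_n\asymp n^{\alpha/(2-\alpha)}$ as $n\to\infty$.*

When the growth is polynomial, the factor $n$ in (5) matters. Consider the lazy simple random walk on $\mathbb Z^d$, which stays put with probability $1/2$ and otherwise jumps to a uniform neighbour. The corollary gives $K_n^*\asymp n^{d/4}$ in every dimension. For a finite set $D$, let $\rho_D$ be the largest eigenvalue of $\pi$ restricted to $D$.

**Theorem (the lattice).** *For the lazy simple random walk on $\mathbb Z^d$, there are $c,C>0$, depending only on $d$, such that for all $n\ge2$,*
$$c\,\frac{n^{d/4}}{(\ln n)^{(d-1)/2}}\le K_n\le C\,n^{d/4}\quad\text{if } d\ge2,\qquad\quad 1\le K_n\le C(\ln n)^{7/2}\quad\text{if } d=1.$$
*Moreover, if $d\ge2$ and $n$ is large, there is a finite connected set $D$, depending on $n$, such that*
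$$P_0\big(X_0,\dots,X_n\in D\big)\ge c\,\frac{n^{d/4}}{(\ln n)^{(d-1)/2}}\ \rho_D^{\,n}. \tag{6}$$

Thus, on the lattice, the exponent $d/4$ of [13, 17] is sharp in every dimension $d\ge2$, even for the walk killed outside a domain with no potential. On the line, the inequality for sets holds from any starting point at a polylogarithmic cost, although its Laplace form costs $n^{1/4}$. We do not determine the powers of the logarithms. In particular, we do not know whether $K_n$ is bounded on $\mathbb Z$.

**Reduction to the martingales.** We set $S_n^u=\sum_{j<n}f_u(X_j)$. We claim that
$$K_n=\sup_{u\in\mathcal U,\ t\in\mathbb R}e^t\,P_o(S_n^u\ge t),\qquad K_n^*=\sup_{u\in\mathcal U}E_o\big(e^{S_n^u}\big). \tag{7}$$
Since $\mu(f_u)\le I(\mu)$, the lower bounds follow by taking $\mathcal C=\{\mu:n\mu(f_u)\ge t\}$ in (2), and $\mathcal C=\mathcal M(X)$, $F(\mu)=\mu(f_u)$ in (3).

For the converse we argue as in [5]. We may replace $\mathcal C$ by the compact set $\mathcal C\cap\mathcal M(B_n)$ and assume that it is not empty. The function $F(\mu)+\mu(\ln\pi e^\varphi-\varphi)$ is continuous and concave in $\mu$. It is convex in $\varphi=\ln u$ by Hölder's inequality. Under these conditions, the minimax theorem [9] allows us to exchange $\sup_\mu$ and $\inf_\varphi$. Hence, for every $\varepsilon>0$, there is $u\in\mathcal U$ such that
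$$\forall\mu\in\mathcal C\qquad F(\mu)\le\mu(f_u)+\sup_{\mathcal C}(F-I)+\varepsilon.$$
This gives the second identity in (7), and the case $F=0$ gives the first.

Taking $u=1$ shows that $K_n\ge1$. Since $f_u\le\ln(1/\kappa)$, we have
$$E_o\big(e^{S_n^u}\big)\le1+\int_0^{n\ln(1/\kappa)}e^tP_o(S_n^u\ge t)\,dt,$$
and (5) follows.

Let now $u\ge0$ have a connected support $D$ containing $o$. We define on $D$ the kernel $\pi_u(x,y)=\pi(x,y)u(y)/\pi u(x)$. It is reversible, with measure and conductances
$$\sigma=m\,u\,\pi u,\qquad w(x,y)=m(x)\pi(x,y)u(x)u(y).$$
On the paths staying in $D$ until time $n$, the density of the corresponding law $P_o^u$ is the martingale of Donsker and Varadhan:
$$\frac{dP_o^u}{dP_o}=e^{S_n^u}\,\frac{u(X_n)}{u(o)}. \tag{8}$$

**The general bounds.** Let $Z$ be a sum of $n-1$ independent uniform signs, and let $Q_r$ be the Chebyshev polynomials. Following Carne [4], we use the identity $t^{n-1}=E\,Q_{|Z|}(t)$.

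Let $u\in\mathcal U$, $R\ge0$ and $g=1_{\{|x|\ge R\}}/\pi u$. The operator $Q_r(\pi_u)$ is a contraction of $\ell^2(\sigma)$, and $Q_r(\pi_u)g(o)$ depends only on $g1_{B_r}$. This number therefore vanishes if $r<R$. In any case, since $u\le\pi u/\kappa$,
$$u(o)\,\big|Q_r(\pi_u)g(o)\big|\le\frac{u(o)}{\sqrt{\sigma(o)}}\Big(\sum_{B_r}m\frac u{\pi u}\Big)^{1/2}\le\frac{\sqrt{V(r)}}\kappa.$$
By (8), we obtain
$$E_o\big(e^{S_n^u};\,|X_{n-1}|\ge R\big)=u(o)\,\pi_u^{n-1}g(o)\le\frac1\kappa E\Big(\sqrt{V(|Z|)};\,|Z|\ge R\Big). \tag{9}$$
As $E\,e^{Z^2/(4n)}\le\sqrt2$, the case $R=0$ gives the upper bound in (4).

Both lower bounds rest on the next lemma. Its proof combines Moser's logarithmic energy estimate [11] with the classical method of flows.

**Lemma.** *Let $P$ be an irreducible kernel on a finite set containing $o$, reversible for a probability $\sigma$, and let $w(x,y)=\sigma(x)P(x,y)$. Let $\nu=g\sigma$ be a probability. Suppose that $g\le1/\delta$ and $w(o,o)\ge\delta$ for some $\delta>0$. Choose a self-avoiding path from $o$ to each point, and let $\theta(e)$ be the $\nu$-mass of the points whose path uses the edge $e$. If*
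$$\sum_e\frac{\theta(e)^2}{w(e)}\le\mathcal R,\qquad \frac{4\mathcal R}n+4\ln\frac2\delta\le n,$$
*then $P^ng(o)\ge\frac14\delta^2e^{-2\mathcal R/n}$.*

To prove it, we define $\alpha\in(0,1]$ by $\alpha n/4=\mathcal R/n+\ln(2/\delta)$, and we set
$$h=\sum_{j\ge0}\alpha(1+\alpha)^{-j-1}P^jg.$$
Then $h>0$ and $(1+\alpha)h=\alpha g+Ph$. Dividing by $h$ and integrating against $\sigma$ gives
$$\alpha=\alpha\,\nu(1/h)+\sum_{e=\{x,y\}}w(e)\Big(\frac{h(x)}{h(y)}+\frac{h(y)}{h(x)}-2\Big).$$
Hence $\nu(1/h)\le1$ and $\sum_ew(e)(\nabla_e\ln h)^2\le\alpha$. By Jensen's inequality, $\nu(\ln h)\ge0$. Summing along the paths and using the Cauchy–Schwarz inequality, we get
$$\ln h(o)\ge-\sqrt{\alpha\mathcal R}\ge-\frac{\alpha n}4-\frac{\mathcal R}n=\ln\frac2\delta-\frac{\alpha n}2.$$
The terms $j>n$ contribute at most $e^{-\alpha n/2}/\delta$ to $h(o)$. So there is $j\le n$ such that
$$P^jg(o)\ge\frac{e^{-\alpha n/2}}\delta=\frac\delta4\,e^{-2\mathcal R/n}.$$
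By reversibility, $P^{2i}(o,o)\ge\sigma(o)$, whence $P^i(o,o)\ge w(o,o)\ge\delta$ for all $i$. The lemma follows from $P^ng(o)\ge P^{n-j}(o,o)P^jg(o)$.

We now prove the lower bound in (4). Let $r\ge1$ and $\nu=m1_{B_r}/V(r)$. We choose a geodesic spanning tree of $B_r$ rooted at $o$. Let $\theta(x)$ be the $\nu$-mass of the subtree rooted at $x$, so that $\sum_x\theta(x)\le r+1$. We define $u$, supported in $B_r$, by
$$m\,u^2=\frac13\Big(1_{\{o\}}+\nu+\frac\theta{r+1}\Big).$$
Since $\sum mu\,\pi u\le\sum mu^2\le1$, normalizing $\sigma$ to a probability only increases $\sigma$ and $w$. Thus $\sigma\ge\kappa mu^2$, and we may take $\delta=\kappa/3$ in the lemma for $P=\pi_u$.

If $x'$ is the parent of $x$, then $\theta(x')\ge\theta(x)$, and
$$w(x,x')\ge\kappa\sqrt{m(x)m(x')}\,u(x)u(x')\ge\frac{\kappa\,\theta(x)}{3(r+1)}.$$
As $\sum_{x\neq o}\theta(x)\le r$, we may take $\mathcal R=6r^2/\kappa$.

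On $B_r$ we have $u\ge(3V(r))^{-1/2}$ and $g\le1/(\kappa V(r)u^2)$. Therefore $u(o)/u\ge\delta\sqrt{V(r)}\,g$. We apply (7) to $u+\varepsilon$, let $\varepsilon\to0$ and use (8). This gives
$$K_n^*\ge u(o)\,\pi_u^n(1/u)(o)\ge\frac{\delta^3}4\sqrt{V(r)}\,e^{-12r^2/(\kappa n)},$$
provided that the condition on $n$ in the lemma holds.

If it fails, then $r\ge c'n$ for some $c'=c'(\kappa)>0$. Now $\kappa V(r+1)\le\sum_ym(y)\pi(y,B_r)=V(r)$, so $V(r)\le\kappa^{-r}$. For $c$ small enough, we then have $\sqrt{V(r)}\,e^{-r^2/(cn)}\le1\le K_n^*$. This proves the first theorem.

**The lattice in dimension at least two.** The upper bound on $K_n$ follows from the first theorem. If $D$ is finite and connected with Perron vector $v$, the test functions $v+\varepsilon$ show that $I\ge-\ln\rho_D$ on $\mathcal M(D)$. It therefore suffices to prove (6).

We shall build $D$ from many pieces having almost the same principal eigenvalue, weakly coupled by corridors. In this part $n$ is large and the constants depend only on $d$. We set
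$$\tau=(\sqrt2-1)^{1/2},\qquad\lambda=\tau+\frac1\tau,\qquad\rho=\frac12+\frac\lambda{4d},$$
$$R=\sqrt n,\qquad\ell=\Big\lceil\frac{\ln R}{\ln(1/\tau)}\Big\rceil,\qquad W=4(\ell+2),\qquad M=\lfloor R/W\rfloor.$$
Let $a_0=1$ and $a_j=(RM^{j-1})^{-1/2}$ for $1\le j\le d$. For $0\le j<d$, we choose an integer $\ell_j$ such that
$$M^j\,\tau^{\ell_j}a_ja_{j+1}\asymp1/n. \tag{10}$$
Thus $\tau^{\ell_0}\asymp R^{-3/2}$, and $\tau^{\ell_j}\asymp R^{-1}M^{-1/2}$ for $j\ge1$. In particular, $\ell_j\ge\ell+2$.

Given a point $z$, two distinct basis vectors $e,e'$ and a multiple $p$ of $4$, consider the cycle bounding the rectangle $\{z+se+te':0\le s\le p,\ |t|\le2\}$. In the coordinates $(s,t)$, its *nodes* are $(0,0)$, called the entrance, $(p,0)$, and the points $(s,\pm2)$ with $s\equiv2\pmod4$. They cut the cycle into arcs of four edges. To each node we attach a *tooth*, a straight segment of $\ell$ further vertices pointing along the outward normal in the plane of the rectangle. We call the result a *brush*.

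The brush of level $0$ has $z=0$, $(e,e')=(e_1,e_2)$ and $p=4$. The brushes of level $j\in\{1,\dots,d\}$ have $(e,e')=(e_j,e_{j+1})$, where $e_{d+1}=e_1$, and $p=(M+1)W$. They are placed as follows.

- At level $0$, the tooth at $(4,0)$ is extended to a straight *link* of $\ell_0$ edges. It ends at the entrance of the brush of level $1$.
- In each brush of level $1\le j<d$, the teeth at $(iW+2,2)$, $1\le i\le M$, are extended to links of $\ell_j$ edges. Each ends at the entrance of a brush of level $j+1$.

The incoming link replaces the tooth at the entrance. Let $D$ be the union of all the brushes and links. There are $M^{j-1}$ brushes of level $j\ge1$.

The lattice induces no other edge on $D$. To see this, call *family* of a brush its union with all its descendants and the links between them. If the brush has level $j\ge1$ and entrance $z$, its family lies in $\{x_j\ge z_j\}$. Its parent, without the links, lies in $\{x_j\le z_j-2\}$. If $j\ge2$, the family and its incoming link also lie in $\{|x_{j-1}-z_{j-1}|\le\ell+2\}$. For two children of the same brush, these slabs are at distance at least $W-2\ell-4\ge2$. The claim follows by induction from level $d$ down to level $0$.

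Let $\mathsf A$ be the adjacency operator. We define $u$ to be $0$ outside $D$, to be $a_j$ at the nodes of level $j$, and to satisfy $\mathsf Au=\lambda u$ elsewhere in $D$. On a segment of $k$ edges with end values $a,a'$, this means
$$u_i=\frac{a\,s_{k-i}+a's_i}{s_k},\qquad s_i=\tau^{-i}-\tau^i.$$
A tooth corresponds to $k=\ell+1$ and $a'=0$. We have $u_i\le a\tau^i+a'\tau^{k-i}$, so $\sum u^2\asymp1$. On a cycle of level $j$, we have $u\asymp a_j$.

On an arc, $u_1=\lambda a/(\lambda^2-2)=a/(2\tau)$, by the choice of $\tau$. The error $\varepsilon=\mathsf Au-\lambda u$ at a node of value $a$ is therefore $u_1-\tau a$, where $u_1$ is now read on its tooth or link. Hence $|\varepsilon|\le C(\tau^{2k}a+\tau^ka')$. By (10), every cycle $\gamma$ satisfies
$$\sum_{x\in\gamma}\frac{|\varepsilon(x)|}{u(x)}\le C\,\frac{|\gamma|}n. \tag{11}$$
Indeed, each term $\tau^{2k}$ is at most $1/n$. The terms $\tau^ka'/a$ add up to $O(1/n)$ at level $0$, and to $O(n^{-1}M^{1-j}a_j^{-2})=O(R/n)$ at level $j\ge1$.

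We first bound $\rho_D$. For every function $\varphi$ on $D$,
$$\langle u\varphi,(\mathsf A-\lambda)(u\varphi)\rangle=\sum_Du\,\varepsilon\,\varphi^2-\sum_{e=\{x,y\}}u(x)u(y)(\nabla_e\varphi)^2.$$
On a cycle, $\max_\gamma\varphi^2\le|\gamma|^{-1}\|\varphi\|_\gamma^2+2\|\varphi\|_\gamma\|\nabla\varphi\|_\gamma$, with $\ell^2$ norms. Since $|\gamma|\le C\sqrt n$, it follows from (11) that a cycle of level $j$ contributes at most
$$a_j^2\Big(\frac Cn\|\varphi\|_\gamma^2+\frac C{\sqrt n}\|\varphi\|_\gamma\|\nabla\varphi\|_\gamma-c\|\nabla\varphi\|_\gamma^2\Big)\le\frac{C'}n\|u\varphi\|_\gamma^2.$$
Thus $\rho_D\le\rho+C/n$, and $\rho_D^n\le C\rho^n$.

We next apply the lemma to $\pi_u$, with $\nu$ uniform on the set $\mathcal N$ of the nodes of level $d$. On $D$ we have $\pi u=\rho u+\varepsilon/(4d)$. So $\sigma\asymp u^2$ and $w(x,y)\asymp u(x)u(y)$. In particular, $g\le C1_{\mathcal N}$ and $w(0,0)\ge c$.

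Let us bound $\sum\theta^2/w$. The cycle of level $0$ contributes $O(1)$. The cycles of level $j\ge1$ have $O(RM^{j-1})$ edges, on which $\theta\le M^{1-j}$, so they contribute $O(R^2)$. On a link, $s_{i+1}u_i-s_iu_{i+1}=s_1a$, and by telescoping
$$\sum_{i<k}\frac1{u_iu_{i+1}}=\frac{s_k}{s_1aa'}.$$
Each of the $M^j$ links leaving level $j$ has $\theta=M^{-j}$, so by (10) they contribute $O(n)$ in total. We may therefore take $\mathcal R=Cn$, and the lemma gives $P_0^u(X_n\in\mathcal N)\ge c$.

Finally, let $\psi=\ln(\pi u/(\rho u))$ and $\Sigma=\sum_{j<n}\psi(X_j)$. By (11), $\sigma(|\psi|)\le C/n$. By stationarity, $E_0^u|\Sigma|\le n\sigma(|\psi|)/\sigma(0)\le C$. So with probability at least $c/2$, we have both $X_n\in\mathcal N$ and $\Sigma\ge-C'$. Formula (8) yields
$$P_0(X_0,\dots,X_n\in D)=\rho^n\,E_0^u\Big(\frac{e^\Sigma}{u(X_n)}\Big)\ge c\,\rho_D^n\sqrt{RM^{d-1}}.$$
Since $M\asymp\sqrt n/\ln n$, this is (6).

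**The line.** We use Fourier analysis to show that, when $E_0(e^{S_n^u})$ is large, this expectation is spread over many values of $S_n^u$. The constants are now absolute. Functions on $\Lambda=\{-n,\dots,n\}$ are extended by $0$, and operators act on $\Lambda$. We have $0\le\pi\le1$ as an operator.

We first remove the very negative values of the potential. Let $u_0\in\mathcal U$ and $q=e^{f_{u_0}}$. The Perron eigenvalue of $q\pi$ on $\Lambda$ equals $\|\pi^{1/2}q\pi^{1/2}\|$, and it is at most $1$ because $u_0$ is a positive supersolution. So the Perron eigenvalue $\rho'$ of $(q+1/n)\pi$ is at most $1+1/n$. Let $u$ be its Perron vector and $b=\rho'/(q+1/n)$. Then
$$\pi u=bu\ \text{ on }\Lambda,\qquad\tfrac12\le b\le n+1,\qquad S:=-\sum_{j<n}\ln b(X_j)\ge S_n^{u_0}-1.$$
Let $\Phi(\xi)=E_0\big(e^{(1+i\xi)S}\big)$ and $\xi_0=1/(4\ln(n+1))$. We shall prove that
$$|\Phi(\xi)|\le C\min\Big(\sqrt n,\ \frac{(\ln n)^{3/2}}\xi\Big),\qquad0<\xi\le\xi_0. \tag{12}$$
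Esseen's inequality [8] states that, for $\xi_0\le1$, a finite measure with Fourier transform $\Phi$ gives mass at most $C\xi_0^{-1}\int_0^{\xi_0}|\Phi|$ to any unit interval. We apply it to the image of $e^SP_0$ under $S$. Then (12) gives $e^tP_0(S\ge t)\le C(\ln n)^{7/2}$ for all $t$, and the theorem follows from (7).

We fix $\xi\in(0,\xi_0]$. From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2(\Lambda,b)$. On this space $T=b^{-1}\pi$ is self-adjoint and $0\le T\le1$. The matrices $H_j=(b^{-i\xi}T)^jb^{-1-i\xi}$ are symmetric, and $\Phi(\xi)=H_{n-1}1_\Lambda(0)$. For $A\subset\Lambda$,
$$\|H_j1_A\|\le\sqrt{2|A|},\qquad|H_j1_A(x)|\le2\sqrt{|A|}. \tag{13}$$
This already gives the first bound in (12). For $\zeta=\alpha+i\omega$ with $\alpha>0$, we set
$$G=\sum_{j\ge0}e^{-(j+1)\zeta}H_j=\big(e^\zeta b^{1+i\xi}-\pi\big)^{-1},\qquad\vartheta=\omega+\xi\ln b.$$
Note that $|\vartheta-\omega|\le1/4$. The frequency $\omega$ runs over the circle $\mathbb T$, and $d\omega$ is its normalized measure.

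We claim that, for $\alpha=1/n$ and every $k\in(0,1]$ such that $\eta:=\xi k^2\ge1/n$,
$$|G(x,y)|\le Cn\,e^{-c\xi^2k|x-y|}\qquad\text{if }\eta\le\omega\le\tfrac12, \tag{14}$$
$$\int_{\mathbb T\setminus[\eta,1/2]}\|G(\cdot,0)\|^2\,d\omega\le Cnk. \tag{15}$$

Let us deduce (12) from these estimates. Differentiating $G$ in $\zeta$ and taking a Fourier coefficient, we have
$$nH_{n-1}=\int_{\mathbb T}e^{(n+1)\zeta}\,G\,b^{1+i\xi}\,G\,d\omega.$$
This device, combined with Parseval's identity, is classical in the stability theory of semigroups.

Let $R_0=C_1\xi^{-2}\ln n$, with $C_1$ large. For $R_0\le R\le\sqrt n\ln n$, take $A=\{y\in\Lambda:R\le|y|<2R\}$ and $k=R_0/R$, which is admissible. By (14), the frequencies in $[\eta,1/2]$ contribute at most $C$ to $H_{n-1}1_A(0)$, if $C_1$ is large enough. By Parseval's identity and (13), $\int\|G1_A\|^2d\omega\le n|A|$. The Cauchy–Schwarz inequality and (15) then bound the contribution of the other frequencies by
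$$\frac Cn\sqrt{nk}\,\sqrt{n|A|}\le C\sqrt{R_0}.$$
We sum over the $O(\ln n)$ values $R=2^jR_0$. The points $|y|<R_0$ contribute at most $C\sqrt{R_0}$, by (13). The points $|y|>\sqrt n\ln n$ contribute at most $C$, by (9) applied to a positive extension of $u$. This proves (12).

We turn to (14). Fix $x<y$, and set $g=G(\cdot,x)/u$ and $N=|g|^2$. At every $t>x$, we have $\pi_ug=e^{\alpha+i\vartheta}g$. Hence $\pi_uN(t)-N(t)$ is at least the variance of $g$ under $\pi_u(t,\cdot)$.

A step of $\pi_u$ from $t$ can be made in two stages. We first choose $t'=t\pm1$ with probability proportional to $u(t)+u(t')$. We then choose one of $t,t'$ with probability proportional to $u$. Keeping only the variance of the second stage, we get
$$\sigma(t)\,(\pi_uN-N)(t)\ge\sum_{t'\in\Lambda,\ |t'-t|=1}\frac{u(t)}{u(t)+u(t')}\,w(t,t')\,|g(t)-g(t')|^2.$$
For an interval $J$, write $\mathcal E_J(g)=\sum_{e\subset J}w(e)|\nabla_eg|^2$ and $r(J)=\sum_{e\subset J}1/w(e)$. Summing the last inequality from $t$ to $n$ gives
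$$w(t-1,t)\big(N(t-1)-N(t)\big)\ge\mathcal E_{[t,n]}(g),\qquad t>x. \tag{16}$$
In particular, $N$ is nonincreasing on $[x,n]$.

Let $\ell=\lceil3/k\rceil$, and let $J=[s,s+\ell]$ and $J'=[s+\ell,s+2\ell]$ be contained in $[x,y]$. We show that
$$r(J)\ge r(J')\quad\Longrightarrow\quad N(s+2\ell)\le(1-c\xi^2)N(s). \tag{17}$$
We may assume that $N(s+2\ell)>N(s)/2$, and normalize $g$ so that $1\le N\le2$ on $J\cup J'$.

Let $\chi(s+\ell+j)=j(\ell-j)$ on $J'$ and $\chi=0$ elsewhere, and set $h=\chi/u$. Direct computations give
$$\sum\chi\,(\chi-\pi\chi)=\frac{5}{2(\ell^2+1)}\sum\chi^2\le\frac{k^2}3\sum\chi^2,\qquad\sum\chi\,(b\chi-\pi\chi)=\mathcal E_{J'}(h).$$
The map $b\mapsto b\sin(\omega+\xi\ln b)$ has second derivative $\xi(\cos\vartheta-\xi\sin\vartheta)/b$, which is positive on $[1/2,n+1]$. It thus lies above its tangent at $1$, whose slope is $\beta=\sin\omega+\xi\cos\omega$. Since $\xi/2\le\beta\le3k^{-2}\sin\omega$, we obtain
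$$\sum b\chi^2\sin\vartheta\ge\sin\omega\sum\chi^2+\beta\sum(b-1)\chi^2\ge\frac\xi2\,\mathcal E_{J'}(h).$$
On the other hand, we multiply $\operatorname{Im}(\bar g\,\pi_ug)=e^\alpha N\sin\vartheta$ by $\sigma h^2/N$ and sum by parts. As $\sigma h^2=b\chi^2$, this gives
$$\sum b\chi^2\sin\vartheta\le C\sum_{e\subset J'}w(e)\Big|\nabla_e\frac{h^2}N\Big||\nabla_eg|\le C\|h\|_\infty\sqrt{\mathcal E_{J'}(h)\,\mathcal E_{J'}(g)}+C\|h\|_\infty^2\,\mathcal E_{J'}(g).$$
Since $h$ vanishes at the ends of $J'$, we have $\|h\|_\infty^2\le r(J')\mathcal E_{J'}(h)$. Comparing the last two displays, we find $r(J')\mathcal E_{J'}(g)\ge c\xi^2$. By (16), $N(s)-N(s+\ell)\ge r(J)\mathcal E_{J'}(g)$, and (17) follows.

The function $\tilde g=G(\cdot,y)/u$ satisfies the mirror statements, which apply when $r(J')\ge r(J)$. We place $p=\lfloor(y-x)/(2\ell)\rfloor$ consecutive pairs $J,J'$ in $[x,y]$. Across each pair, one of $|g|^2$ and $|\tilde g|^2$ loses a factor $1-c\xi^2$. Since $G$ is symmetric,
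$$|G(x,y)|^2=u(x)u(y)\,|g(y)\tilde g(x)|\le(1-c\xi^2)^{p/2}\,|G(x,x)\,G(y,y)|.$$
By (13), the diagonal entries have modulus at most $2n$. This proves (14).

It remains to prove (15). We allow here any $\alpha\in(0,2]$. The function $\phi=G(\cdot,0)$ solves
$$e^{\alpha+i\vartheta}\phi-T\phi=\phi_0,\qquad\phi_0=1_{\{0\}}/b(0). \tag{18}$$
Computing $\|T\phi\|^2$ from this equation, we find
$$\langle\phi,(1-T^2)\phi\rangle+(e^{2\alpha}-1)\|\phi\|^2+\|\phi_0\|^2=2\operatorname{Re}\big(e^\zeta b(0)^{i\xi}\phi(0)\big)=:\Psi(\zeta). \tag{19}$$
So $\Psi$ is a positive harmonic function on the right half-plane.

Suppose that $-1/2\le\omega<0$, and let $v=|\phi|$. We have $(1-T)^2\le1-T\le1-T^2$ and $\langle v,(1-T)v\rangle\le\langle\phi,(1-T)\phi\rangle$. Thus (19) gives
$$\|\phi_0\|^2+\|(1-T)\phi\|^2+\langle v,(1-T)v\rangle+\|(1-T)v\|^2\le Cv(0).$$
Equation (18) reads $(e^{\alpha+i\vartheta}-1)\phi=\phi_0-(1-T)\phi$, whence $\|\vartheta v\|^2\le Cv(0)$. The imaginary part of its scalar product with $\phi$ gives $|\sum bv^2\sin\vartheta|\le v(0)$. As $|\vartheta-\sin\vartheta|\le\vartheta^2$, we deduce that
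$$|\omega|\,\|v\|^2\le Cv(0)+\xi\sum bv^2\ln b. \tag{20}$$
Let $\varrho=bv-\pi v=b(1-T)v$ on $\Lambda$. Applying $\ln t\le t-1$ to $bv/\pi v$ and to $\pi v/v$, we get
$$v\,\pi v\,\ln b\le v\varrho+\pi v\,(\pi v-v),$$
which also holds where $v=0$. Set $\Delta=\sum_{t\in\mathbb Z}(v(t+1)-v(t-1))^2$. The sum of $\pi v(\pi v-v)$ over $\mathbb Z$ equals $-\Delta/16$, and its terms outside $\Lambda$ are nonnegative. Therefore
$$\xi\sum bv^2\ln b=\xi\sum v\,\pi v\ln b+\sum v\varrho\,(\vartheta-\omega)\le Cv(0)-\frac{\xi\Delta}{16}+\sqrt{Cv(0)}\,\big(\|\vartheta v\|+|\omega|\,\|v\|\big).$$
With (20), this yields $|\omega|\,\|v\|^2+\xi\Delta\le Cv(0)$. Telescoping $v^2$ along the even integers gives $v(0)^2\le C\|v\|\sqrt\Delta$. We conclude that
$$\Psi(\zeta)\le Cv(0)\le\frac C{\sqrt{\xi|\omega|}},\qquad\|\phi\|^2\le\frac C{\sqrt\xi\,|\omega|^{3/2}}. \tag{21}$$

We now take $\alpha=1/n$ and split the integral in (15) into three parts.

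- If $|\omega|\ge1/2$, the point $e^{i\omega}$ is at distance at least $\sin(1/2)>1/4$ from $[0,1]$, while $|e^{i\vartheta}-e^{i\omega}|\le1/4$. So (18) gives $\|\phi\|^2\le C\le Cnk$.
- On $[-1/2,-\eta]$, estimate (21) bounds the integral by $C/\sqrt{\xi\eta}=Ck/\eta\le Cnk$.
- On $[-\eta,\eta]$, identity (19) gives $\|\phi\|^2\le n\Psi$. The function $\Psi$ is bounded on the half-plane $\operatorname{Re}\zeta\ge1/n$. The Poisson formula there and (21) give
$$\int_{-\eta}^{\eta}\Psi\Big(\frac1n+i\omega\Big)\,d\omega\le C\eta\,\Psi\Big(\frac1n+\eta-i\eta\Big)\le C\sqrt{\eta/\xi}=Ck.$$

This proves (15) and completes the proof of the second theorem.
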